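\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Does the Relevance-Resolution Bound Need Limit Theory?}\\[6pt]
A Direct Proof by Cauchy Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Effects can be sorted reliably into negligible and meaningful ones only when the threshold between them is large compared with sampling error. \citet{hait2026} quantified this for models that are differentiable in quadratic mean. If the threshold $\Delta_n$ and the Fisher information $I_0$ satisfy $\sqrt{nI_0}\,\Delta_n\to\kappa<\infty$, then the minimax sum of errors at relative separation $\varepsilon$ obeys
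\[
\liminf_{n\to\infty}R_n^*\ge 2\{1-\Phi(\varepsilon\kappa)\}.
\]
The original proof invokes Le Cam's theory of convergence of experiments.

We give a short, self-contained proof under the same hypotheses. The smaller of two nonnegative numbers is a Cauchy average of their geometric means with complex weights. The optimal two-point error from $n$ observations is therefore exactly the average of the $n$th power of a one-observation integral, and the bound follows by dominated convergence. No likelihood expansion, central limit theorem, contiguity argument, or continuity theorem for transforms is used.
\end{abstract}

\section{Introduction}

A regular model with $n$ observations locates its parameter to within about $n^{-1/2}$. An investigator who regards effects in $[-\Delta_n,\Delta_n]$ as negligible has chosen a second length, and the two can be compared through the relevance-resolution index
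\[
\lambda_n=\sqrt{nI_0}\,\Delta_n .
\]
The main theorem of \citet[Theorem~1]{hait2026} states that when $\lambda_n\to\kappa<\infty$, every classifier has asymptotic worst-case error at least $2\{1-\Phi(\varepsilon\kappa)\}$.

The reduction of this statement to a test between two parameter values is immediate. The difficulty is to find the limiting error of that test when nothing is assumed beyond quadratic-mean differentiability at one point. Hait takes this step from the theory of limit experiments. For $\kappa=0$, the same paper gives an elementary alternative, based on the fact that Hellinger affinity multiplies over independent observations. This suggests a question:

\begin{quote}
\emph{Can multiplication of affinities also deliver the exact Gaussian constant when $\kappa>0$?}
\end{quote}

It can, once the exponent in the affinity is allowed to be complex. The proof has two parts. First, the optimal testing error equals the average of a complex affinity $H(t)$ over a standard Cauchy variable (Proposition~\ref{prop:cauchy}). Second, for one observation from the two parameter values in question,
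\[
H_n(t)=1-\frac{(\varepsilon\kappa)^2(1+t^2)}{2n}+o(n^{-1}).
\]
Taking the $n$th power and averaging gives the theorem. The result is Hait's, and the two-point limit behind it is classical. Our contribution is the shorter derivation.

\section{Related work and distinction from existing proofs}
\label{sec:related}

Like the original proof, ours starts with Le Cam's two-point method \citep[Chapter~2]{tsybakov2009}. There are two standard ways to continue.

The first goes through local asymptotic normality. One expands the log-likelihood ratio, applies the central limit theorem to its leading term, and transfers the limit to error probabilities by contiguity or by convergence of experiments. See \citet[Chapters~6, 7 and~9]{vandervaart1998}, \citet[Chapters~12 and~13]{lehmann2005}, and \citet{lecam2000}. This is the theory that \citet{hait2026} cites. \citet{oosterhoff1979} treat general product measures under Hellinger conditions.

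The second is the closest precedent for our argument. One computes the limit of the Hellinger transform $\int p^{1-z}q^z\,d\mu$ of the product experiment for real $z\in(0,1)$. A continuity theorem then turns convergence of transforms into convergence of experiments, and hence of testing errors. See \citet{strasser1985} and \citet{lecam1986}, or the summary in \citet[Section~2]{guta2007}. We perform the same kind of calculation on the line $\operatorname{Re}z=1/2$. There the testing error is an explicit average of the transform, so the continuity theorem is not needed.

The individual devices also have precedents. The identity $\min(p,q)=\sqrt{pq}\,e^{-|\log(q/p)|/2}$ is used by \citet{kontorovich2025} to bound total variation between products. \citet{kontorovich2026} represents that distance through convolutions of the law of half the log-likelihood ratio under $\sqrt{pq}\,d\mu$; our $H$ is the Fourier transform of that measure. Imaginary powers of likelihood ratios, in noncommutative form, replace the Hellinger transform in \citet{guta2007}. Computing error probabilities by transform inversion is familiar in communication theory \citep{biglieri1996}, and the Gaussian formula \eqref{eq:craig} below is that of \citet{craig1991} after the substitution $t=\cot\vartheta$. Finally, \citet{pollard1997} explains how the unit norm of root densities lets a first-order assumption produce a second-order expansion, as it does in \eqref{eq:exact}. We have not seen these devices combined into the proof given here.

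\section{Classification risk and overlap}

\subsection{The model and the separated classes}

Let $\{P_\theta\}$ be a model whose real parameter set contains a neighborhood of zero. Write $p_\theta$ for the density of $P_\theta$ with respect to a $\sigma$-finite measure $\mu$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. The model is \emph{differentiable in quadratic mean} at zero, with score $\dot\ell$ and information $I_0=E_0\dot\ell^{\,2}$, if
\begin{equation}
\bigl\|\sqrt{p_\theta}-\sqrt{p_0}-\tfrac12\theta\,\dot\ell\sqrt{p_0}\bigr\|=o(|\theta|),
\qquad\theta\to0.
\label{eq:dqm}
\end{equation}
The left side is the same for every $\mu$ dominating $P_0$ and $P_\theta$. Only countably many laws enter the proof, so using a single $\mu$ costs no generality.

Given $\Delta_n>0$ and $\varepsilon\in(0,1)$, a classifier is a measurable function $\phi_n$ of the sample with values in $[0,1]$, read as the probability of reporting a meaningful effect. The minimax risk is
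\[
R_n^*=\inf_{\phi_n}\Bigl\{
\sup_{|\theta|\le(1-\varepsilon)\Delta_n}E_\theta\phi_n
+\sup_{|\theta|\ge(1+\varepsilon)\Delta_n}E_\theta(1-\phi_n)\Bigr\}.
\]

\subsection{Overlap as a Cauchy average}

Let $P$ and $Q$ be probability measures with densities $a^2$ and $b^2$, where $a,b\ge0$. Their \emph{overlap} $A(P,Q)=\int\min(a^2,b^2)\,d\mu$ bounds the error of every test $\phi$, because
\begin{equation}
E_P\phi+E_Q(1-\phi)=\int\{\phi a^2+(1-\phi)b^2\}\,d\mu\ge A(P,Q).
\label{eq:twopoint}
\end{equation}
Define their \emph{complex affinity} by
\[
H(t)=\int a^{1-it}\,b^{1+it}\,d\mu,\qquad t\in\mathbb R,
\]
with $0^{1\pm it}=0$. By Cauchy--Schwarz, $|H(t)|\le\int ab\,d\mu\le1$.

Throughout, $T$ is a standard Cauchy variable, so that $Ee^{isT}=e^{-|s|}$ for real $s$ (Appendix~A.1). The standard normal density and distribution function are $\varphi$ and $\Phi$.

\begin{proposition}[Overlap of product measures]
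\label{prop:cauchy}
For all $P$, $Q$ and every $n\ge1$,
\[
A(P^n,Q^n)=E\{H(T)^n\}.
\]
\end{proposition}

\begin{proof}
For numbers $a,b>0$,
\[
\min(a^2,b^2)=ab\,e^{-|\log(b/a)|}=ab\,Ee^{iT\log(b/a)}=E\bigl(a^{1-iT}b^{1+iT}\bigr),
\]
and the two ends also agree when $ab=0$. Apply this to the root densities and integrate over $\mu$. Fubini's theorem applies because $ab$ is integrable, and gives the case $n=1$. The integrand defining $H$ factors over independent coordinates, so the pair $(P^n,Q^n)$ has complex affinity $H(t)^n$. The case $n=1$ for that pair is the claim.
\end{proof}

For example, take $P=N(-\delta,1)$ and $Q=N(\delta,1)$ with $\delta\ge0$. The smaller density is that of $Q$ on the negative half-line and that of $P$ on the positive half-line, so the overlap is $2\{1-\Phi(\delta)\}$. At the point $x$ we have $ab=e^{-\delta^2/2}\varphi(x)$ and $b/a=e^{\delta x}$, whence $H(t)=e^{-\delta^2/2}e^{-\delta^2t^2/2}$. Proposition~\ref{prop:cauchy} with $n=1$ gives
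\begin{equation}
E\,e^{-\delta^2(1+T^2)/2}=2\{1-\Phi(\delta)\}.
\label{eq:craig}
\end{equation}

\section{A direct proof of the resolution boundary}

\begin{theorem}[Relevance-resolution lower bound; \citealp{hait2026}]
\label{thm:main}
Let the observations be independent with common law $P_\theta$, and assume \eqref{eq:dqm} with $0<I_0<\infty$. If $\sqrt{nI_0}\,\Delta_n\to\kappa\in[0,\infty)$, then for each $\varepsilon\in(0,1)$,
\[
\liminf_{n\to\infty}R_n^*\ge2\{1-\Phi(\varepsilon\kappa)\}.
\]
\end{theorem}

\begin{proof}
Put $\delta=\varepsilon\kappa$. Since $\Delta_n\to0$, the points $(1-\varepsilon)\Delta_n$ and $(1+\varepsilon)\Delta_n$ are parameter values for large $n$. Let $a_n$ and $b_n$ be the root densities at these points, and let $H_n$ be their complex affinity. By \eqref{eq:twopoint} and Proposition~\ref{prop:cauchy},
\begin{equation}
R_n^*\ge E\{H_n(T)^n\}.
\label{eq:finite}
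\end{equation}

Set $g_n=\sqrt n\,(b_n-a_n)$ and $r_n=b_n/a_n$, with $r_n=\infty$ where $a_n=0$. Then
\begin{equation}
g_n\to g=\delta I_0^{-1/2}\,\dot\ell\sqrt{p_0}\ \text{ in }L^2(\mu),
\qquad
r_n\to1\ \text{ in $P_0$-probability}.
\label{eq:inputs}
\end{equation}
Indeed, subtracting \eqref{eq:dqm} at the two points gives $\|g_n-\varepsilon\sqrt n\,\Delta_n\dot\ell\sqrt{p_0}\|=o(\sqrt n\,\Delta_n)=o(1)$, which is the first limit. The second holds because \eqref{eq:dqm} makes both $a_n/\sqrt{p_0}$ and $b_n/\sqrt{p_0}$ tend to $1$ in $L^2(P_0)$.

Now fix $t\in\mathbb R$ and define
\[
w(r)=\frac{\frac{1-it}{2}+\frac{1+it}{2}\,r^2-r^{1+it}}{(r-1)^2},
\qquad r\ge0,\ r\ne1.
\]
At $r=1$ the numerator and its derivative $(1+it)(r-r^{it})$ vanish, and its second derivative is $1+t^2$. Also $|r^{1+it}|=r$. Hence $w$ extends continuously to the compact interval $[0,\infty]$, with
\[
w(1)=\frac{1+t^2}{2},\qquad w(\infty)=\frac{1+it}{2}.
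\]
In particular, $w$ is bounded. Because $a_n^2$ and $b_n^2$ both integrate to one,
\begin{equation}
n\{1-H_n(t)\}
=n\int\Bigl(\tfrac{1-it}{2}\,a_n^2+\tfrac{1+it}{2}\,b_n^2-a_n^{1-it}b_n^{1+it}\Bigr)d\mu
=\int g_n^2\,w(r_n)\,d\mu.
\label{eq:exact}
\end{equation}
Replacing $g_n^2$ by $g^2$ changes the last integral by at most $\sup|w|\cdot\|g_n-g\|\,\|g_n+g\|=o(1)$. By \eqref{eq:inputs} and dominated convergence, with dominating function $\dot\ell^{\,2}\sup|w|$,
\[
n\{1-H_n(t)\}
=\frac{\delta^2}{I_0}\,E_0\{\dot\ell^{\,2}\,w(r_n)\}+o(1)
\longrightarrow\delta^2w(1)=\frac{\delta^2(1+t^2)}{2}.
\]

It follows that $H_n(t)^n\to e^{-\delta^2(1+t^2)/2}$ for every $t$ (Appendix~A.2). Since $|H_n|\le1$, bounded convergence and \eqref{eq:craig} show that the right side of \eqref{eq:finite} tends to $2\{1-\Phi(\delta)\}$.
\end{proof}

\begin{remark}[The role of the Cauchy average]
The bound on $w$ depends on $t$, and no uniformity in $t$ is claimed. None is needed: the final step averages functions bounded by one against a fixed probability distribution.
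\end{remark}

\begin{remark}[Vanishing densities]
The laws need not have a common support. The second equality in \eqref{eq:exact} holds pointwise under the integral, including where $a_n=0$, because of the value $w(\infty)$. The set $\{p_0=0\}$ drops out when $g_n$ is replaced by $g$. The case $\kappa=0$, in which $g=0$, is covered as well.
\end{remark}

\subsection{The subcritical and critical regimes}

Both impossibility statements of \citet{hait2026} follow. When $\kappa=0$, the lower bound equals the risk of a constant classifier, so $R_n^*\to1$. When $0<\kappa<\infty$, the lower bound is positive, which rules out consistent classification. Hait's elementary argument for $\kappa=0$ uses the ordinary affinity $H(0)$. The constant for $\kappa>0$ comes from using the whole function $H(t)$.

\section{Discussion}

\subsection{Relation to the standard proofs}

The proof printed in \citet{hait2026} is brief because it cites the convergence of the local experiments and the resulting convergence of risks. The relevant comparison is with the arguments behind those citations.

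A complete proof by local asymptotic normality shows that the score has mean zero and approximates the sum of root-likelihood increments by the score sum. It then applies a law of large numbers to the squared increments, and shows that the largest increment is negligible so that the logarithm can be expanded. The central limit theorem and a transfer to the alternatives finish the argument. None of these steps occurs above. Their place is taken by Proposition~\ref{prop:cauchy} and the exact identity \eqref{eq:exact}, and no random variable depending on the whole sample is approximated.

A complete proof by real Hellinger transforms needs a one-observation expansion like ours. It also needs the continuity theorem, which rests on the canonical measures of the experiments, their weak compactness, and the fact that the transform determines them. Here one line of algebra with the Cauchy characteristic function replaces that theory.

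The source of the normal limit is unchanged. As in the Fourier proof of the central limit theorem, it is a quadratic expansion raised to the $n$th power. The saving is that the desired error can be read off from the transform without first proving any convergence in distribution.

\subsection{Limitations}

Equality holds in \eqref{eq:twopoint} for $\phi=\mathbf 1\{b>a\}$, so the proof gives the exact limiting risk for the two chosen points. It does not give the exact composite risk, which can be larger; Hait's solution of the Gaussian composite problem uses mixtures over four boundary points. Nor does the argument produce the score expansion of the likelihood, which remains useful for constructing efficient procedures. Theorem~\ref{thm:main} requires neither.

\section{Conclusion}

Under quadratic-mean differentiability at a single point, the relevance-resolution bound reduces to one inequality and one limit:
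\[
R_n^*\ \ge\ E\{H_n(T)^n\}\ \longrightarrow\ E\,e^{-(\varepsilon\kappa)^2(1+T^2)/2}=2\{1-\Phi(\varepsilon\kappa)\}.
\]
The inequality needs no regularity, and the limit is a calculation with one observation.

\begin{thebibliography}{99}

\bibitem[Biglieri et~al.(1996)]{biglieri1996}
Biglieri, E., Caire, G., Taricco, G., and Ventura-Traveset, J. (1996).
Simple method for evaluating error probabilities.
\emph{Electronics Letters} 32, 191--192.

\bibitem[Craig(1991)]{craig1991}
Craig, J.~W. (1991).
A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations.
In \emph{Proceedings of IEEE MILCOM '91}, 571--575.

\bibitem[Gu\c{t}\u{a} and Jen\v{c}ov\'a(2007)]{guta2007}
Gu\c{t}\u{a}, M. and Jen\v{c}ov\'a, A. (2007).
Local asymptotic normality in quantum statistics.
\emph{Communications in Mathematical Physics} 276, 341--379. arXiv:quant-ph/0606213.

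\bibitem[Hait(2026)]{hait2026}
Hait, S. (2026).
When is a relevance threshold statistically resolvable? Minimax limits for effect classification.
arXiv:2609.15811.

\bibitem[Kontorovich(2025)]{kontorovich2025}
Kontorovich, A. (2025).
On the tensorization of the variational distance.
\emph{Electronic Communications in Probability} 30, 1--10. arXiv:2409.10368.

\bibitem[Kontorovich(2026)]{kontorovich2026}
Kontorovich, A. (2026).
A homogenization principle for total variation.
arXiv:2604.03882.

\bibitem[Le~Cam(1986)]{lecam1986}
Le~Cam, L. (1986).
\emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

\bibitem[Le~Cam and Yang(2000)]{lecam2000}
Le~Cam, L. and Yang, G.~L. (2000).
\emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

\bibitem[Lehmann and Romano(2005)]{lehmann2005}
Lehmann, E.~L. and Romano, J.~P. (2005).
\emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

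\bibitem[Oosterhoff and van Zwet(1979)]{oosterhoff1979}
Oosterhoff, J. and van Zwet, W.~R. (1979).
A note on contiguity and Hellinger distance.
In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial Volume}, 157--166. Reidel.

\bibitem[Pollard(1997)]{pollard1997}
Pollard, D. (1997).
Another look at differentiability in quadratic mean.
In \emph{Festschrift for Lucien Le Cam}, 305--314. Springer.

\bibitem[Strasser(1985)]{strasser1985}
Strasser, H. (1985).
\emph{Mathematical Theory of Statistics}. De Gruyter.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009).
\emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van~der Vaart(1998)]{vandervaart1998}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\section*{Appendix}

\subsection*{A.1 The Cauchy characteristic function}

Integration over the two half-lines gives $\int e^{-|s|}e^{-ist}\,ds=(1+it)^{-1}+(1-it)^{-1}=2/(1+t^2)$. This function of $t$ is integrable, so Fourier inversion yields
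\[
e^{-|s|}=\int_{-\infty}^{\infty}\frac{e^{ist}}{\pi(1+t^2)}\,dt=Ee^{isT}.
\]

\subsection*{A.2 The exponential limit for complex numbers}

Suppose that $|z_n|\le1$ and $n(1-z_n)\to c\in[0,\infty)$. Since $|u^n-v^n|\le n|u-v|$ on the closed unit disc,
\[
|z_n^n-e^{-c}|\le n|z_n-e^{-c/n}|=\bigl|n(1-e^{-c/n})-n(1-z_n)\bigr|\longrightarrow0.
\]

\end{document}
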